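# Transition to Linearity of General Neural Networks Is Equivalent to a Deterministic Tangent Kernel at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a necessary and sufficient condition for transition to linearity that does not refer to the architecture. Consider any smooth model with Gaussian initialization whose derivatives have bounded moments. We prove that its Hessian vanishes in spectral norm if and only if the variance of its squared gradient norm at initialization tends to zero. The same condition is equivalent to lazy training, and to joint Gaussianity of the outputs at correlated initializations. The moment assumption holds for smooth networks of bounded depth on arbitrary directed acyclic graphs, with unlimited weight sharing among neurons of comparable in-degree. This includes recurrent, convolutional and attention networks.

## 1 Introduction

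Wide neural networks are known for four properties. Their output at initialization is a Gaussian process [1]. Their Neural Tangent Kernel (NTK) at initialization is deterministic [2]. Their gradient barely moves during training, which is called lazy training [2, 3, 4]. Finally, their Hessian with respect to the weights is small, which is called transition to linearity [5].

These properties have been established for one class of architectures at a time. Tensor programs give the first three for fixed compositions of dense Gaussian matrices [8, 9, 10]. Hessian bounds are known for standard feedforward architectures [5, 6]. Zhu, Liu and Belkin [7] extended them to directed acyclic graphs (DAGs) with large, polynomially related in-degrees, in which each weight is shared a bounded number of times. They sought the scope of the phenomenon and the structure behind it, and expected it to extend to attention and recurrent networks.

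In this paper we show that the four properties are equivalent for every model satisfying a moment condition, provided Gaussianity is required jointly over correlated initializations. In particular, a single number decides whether a model $f$ transitions to linearity: the variance of $K=\|\nabla f\|^2$ at initialization.

Some of the implications are known. A small Hessian makes $K$ concentrate, by the Poincaré inequality. It makes the output Gaussian, by Chatterjee's second order Poincaré inequality [12]. Converses are known in two special situations. A model whose kernel is exactly constant on the whole parameter space is linear [5]. For functions in a single Wiener chaos, Gaussianity, concentration of $K$ and a vanishing Hessian are equivalent [13, 14]. Neither situation covers a general network. Shem-Ur and Oz [15] characterize linearized dynamics by the decay of a hierarchy of correlations between the gradient and higher derivatives, which probe the model only along gradient directions.

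The main difficulty is that $\nabla K=2H\nabla f$, where $H$ is the Hessian. Concentration of $K$ thus controls $H$ in one direction, and we must control it in all directions, in unbounded dimension. We follow the gradient flow of $f$. If $K$ is nearly constant, the Hessian nearly solves $\dot H=H^2$, so a positive eigenvalue blows up in finite time. This is the focusing argument of comparison geometry (compare [16]). Here it has to be combined with an estimate of Gaussian measure, since the flow could enter a rare region where the hypothesis says nothing. We show that the measure is compressed only polynomially on the way to the blow-up. The Hessian would therefore have a heavy tail already at initialization, which the moment condition forbids.

The same change of measure, which goes back to Ramer [17] and Cruzeiro [18], applies to optimization. It shows that trained weights remain typical for the initial Gaussian law. Estimates at initialization then hold during training, with no further analysis of the architecture.

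**Summary of contributions.** We prove the equivalence of the four properties (Theorem 3.1) and find the optimal rate when the Hessian has bounded Frobenius norm (Theorem 3.3). We verify the moment condition for DAG networks with general weight sharing (Theorem 2.4). We deduce transition to linearity for all smooth tensor programs, and show that under weight sharing it is not a property of the graph (Corollary 3.5 and Proposition 3.6). Finally, we show that concentration of the kernel at initialization alone implies NTK dynamics for gradient flow and SGD (Section 4).

### 1.1 Notations

Models are indexed by an integer $m$, which we usually suppress, and all limits are as $m\to\infty$. The number of weights $p=p_m$ is arbitrary. Unless stated otherwise, expectations are over $w=w_0\sim\mathcal N(0,I_p)$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $H_f=\nabla^2f$. Constants $C,c$ do not depend on $m$. A tight sequence of random vectors is *asymptotically Gaussian* if all its subsequential limits in law are Gaussian, possibly degenerate.

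## 2 Neural networks with shared weights

### 2.1 Regular models

**Definition 2.1 (Regular model).** A sequence of smooth functions $f=f_m$ on $\mathbb R^{p_m}$ is *regular* if
$$\sup_m\ \mathbb E\,\|\nabla^kf(w)\|_F^q<\infty\qquad\text{for all }k\ge0,\ q\ge1 .$$
The same definition applies to tensor-valued functions.

Regularity asks for nothing to be small. Any fixed polynomial is regular, and so is a fixed narrow tanh network. It does exclude models made lazy by multiplying the output by a diverging constant [4].

### 2.2 Defining networks with shared weights

We extend the model of [7] by gates, pooling and general sharing.

**Definition 2.2 (Network).** A network is a finite DAG in which each vertex $v$, with parent set $\mathcal S_v$ and in-degree $m_v$, computes a function $f_v(w)$ of one of four kinds.

- *Input:* $f_v$ is a constant, such as a coordinate of the data.
- *Linear:* $f_v=m_v^{-1/2}\sum_{u\in\mathcal S_v}w_{c(u,v)}f_u$, where the indices $c(u,v)$, $u\in\mathcal S_v$, are distinct.
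- *Gate:* $f_v=\phi_v\big((f_u)_{u\in\mathcal S_v}\big)$.
- *Pooling:* $f_v=\sum_{u\in\mathcal S_v}a_{uv}f_u$, with fixed coefficients satisfying $\sum_u|a_{uv}|\le1$.

Different linear vertices may use the same weight, any number of times and at any depths.

**Assumption 2.3.** There are constants $L,\kappa$ and a finite set $\Phi$ of functions, all independent of $m$, such that:

1. The depth is at most $L$, and the inputs are at most $\kappa$ in absolute value.
2. Every gate belongs to $\Phi$. Each function in $\Phi$ is smooth, and it and all its derivatives have polynomial growth.
3. If two linear vertices $v,v'$ share a weight, then $m_v\le\kappa m_{v'}$.

The last condition says that a shared weight has the same scale wherever it is used. The in-degrees are otherwise unrestricted.

**Theorem 2.4 (Regularity).** *Under Assumption 2.3, every vertex $f_v$ is regular, with bounds depending only on $L,\kappa,\Phi$.*

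The proof is in Appendix C.

**Generality of the architecture.** The definition covers skip connections, convolutions over any finite group, unrolled recurrences and transposed weights. It covers normalization layers with a positive stabilizing constant, and softmax attention over a fixed number of tokens. A logit $\langle q,k\rangle/m$ is a pooling of product gates. A logit $\langle q,k\rangle/\sqrt m$ with $k=Wh/\sqrt m$ equals $m^{-1}\sum_{i,j}W_{ij}q_ih_j$, which is a linear vertex of in-degree $m^2$.

## 3 Transition to linearity of regular models

Let $f$ be a scalar model, such as a network evaluated at one input. Write $H=H_f$ and $K=\|\nabla f\|^2$.

**Theorem 3.1 (Main theorem).** *For a regular model the following are equivalent.*

**(a)** *(Deterministic kernel.)* $\operatorname{Var}K\to0$.

**(b)** *(Transition to linearity.) For every $R>0$,*
$$\sup_{\|h\|\le R}\mathbb E\,\|H(w_0+h)\|\to0 .$$

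**(c)** *(Lazy training.) For some label $y\in\mathbb R$ and time $T>0$, or equivalently for all of them, the gradient flow $w_t$ of $\frac12(f-y)^2$ satisfies*
$$\sup_{t\le T}\|\nabla f(w_t)-\nabla f(w_0)\|\to0\quad\text{in probability.}$$

**(d)** *(Gaussian process.) For every fixed correlation matrix $\Sigma$, if $w^1,\dots,w^k$ are centered and jointly Gaussian with $\mathbb E\,w^i(w^j)^\top=\Sigma_{ij}I$, then $(f(w^1),\dots,f(w^k))$ is asymptotically Gaussian.*

In (b) the displacement is fixed before the initialization is drawn. The next theorem treats all displacements at once, outside a negligible set of weights.

**Theorem 3.2 (Linearity on balls).** *Let $f$ be regular and satisfy (a). There are sets $\Omega_m$ with $\mathbb P(w_0\in\Omega_m)\to1$ with the following property. For each $R$ there is $\varepsilon_m\to0$ such that*
$$|f(w+h)-f(w)-\langle\nabla f(w),h\rangle|+\|\nabla f(w+h)-\nabla f(w)\|\le\varepsilon_m\|h\|$$
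*whenever $w,\,w+h\in\Omega_m$ and $\|h\|\le R$.*

*Remark.* Appendix A.3 shows that three features of these statements are necessary. No finite list of moment bounds can replace regularity. Gaussianity at a single initialization cannot replace (d). The exceptional set in Theorem 3.2 cannot be removed.

The kernel can be exponentially more concentrated than the size of the Hessian suggests. The exact relation is as follows.

**Theorem 3.3 (Optimal rate).** *Let $f$ be regular with $\sup_{m,w}\|H(w)\|_F<\infty$, and suppose $\nu=\operatorname{Var}K\to0$. Then*
$$\mathbb E\|H\|=O\big(1/\sqrt{\log(1/\nu)}\big).$$
*There is such a model for which this order is attained.*

For networks, condition (a) is a law of large numbers for the last hidden layer. Let $g$ be an independent copy of $w$, and put $\dot f_u=\langle\nabla f_u(w),g\rangle$.

**Corollary 3.4.** *Under Assumption 2.3, let the output $f$ be a linear vertex with parent set $\mathcal S$, whose weights are used nowhere else. Then $f$ transitions to linearity if and only if $\operatorname{Var}V\to0$, where*
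$$V=\frac1{|\mathcal S|}\sum_{u\in\mathcal S}\big(f_u^2+\dot f_u^2\big).$$

**Recurrent and attention networks.** A *smooth tensor program* is a fixed finite computation on vectors in $\mathbb R^m$. Its weights are finitely many vectors and $m\times m$ matrices with independent standard Gaussian entries. It may multiply a vector by $W/\sqrt m$ or $W^\top/\sqrt m$, and it may average the coordinates of a vector. It may also apply a gate, as in Assumption 2.3, coordinatewise to earlier vectors and averages. Its output is $\langle a,h\rangle/\sqrt m$, where $h$ is a computed vector and $a$ is a weight vector used nowhere else.

**Corollary 3.5.** *Every smooth tensor program transitions to linearity.*

This covers RNNs, LSTMs, and Transformers with logits $\langle q,k\rangle/m$, at fixed depth and sequence length. The scaling of the logits matters. With $\langle q,k\rangle/\sqrt m$ and a single head, the output is in general not asymptotically Gaussian [20], and in that case there is no transition to linearity.

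**With shared weights, the graph does not determine linearity.** Let $\mathcal G$ be any group of order $m$, and let $x\in[-1,1]^{\mathcal G}$. Consider the single-channel convolutional network
$$h^0=x,\qquad z^\ell_s=\frac1{\sqrt m}\sum_{t\in\mathcal G}w^\ell_t\,h^{\ell-1}_{st},\qquad h^\ell_s=\sigma(z^\ell_s),\qquad f=\frac{\langle a,h^L\rangle}{\sqrt m}.$$
Every linear vertex has in-degree $m$, and each filter weight is used $m$ times. Let $\rho(x)=\mathbb E_r(\mathbb E_t\,x_tx_{rt})^2$, with $r,t$ uniform in $\mathcal G$. A vector of random signs has $\mathbb E\rho(x)\le3/m$.

**Proposition 3.6.** *Fix $L\ge2$ and an activation $\sigma$ as in Assumption 2.3, and suppose $\rho(x)\to0$. If $\sigma$ is odd, then $f$ transitions to linearity. If $\sigma>0$ and $\sigma'>0$, it does not.*

The same network on the same data therefore becomes linear with tanh and stays nonlinear with the logistic sigmoid. The last three statements are proved in Appendix A.

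### 3.1 Proof sketch of Theorem 3.1

The central implication is (a)$\Rightarrow$(b). Suppose for illustration that $K$ is exactly constant, and follow $\dot w=-\nabla f$. Then $\dot H=H^2$, so $H(w_t)=H_0(I-tH_0)^{-1}$. A top eigenvalue $\lambda>0$ of $H_0$ grows by a factor $S$ at time $(1-1/S)/\lambda$.

Let $e^{u_t}$ be the factor by which the flow compresses Gaussian measure. Bochner's identity gives $\ddot u=K+\|H\|_F^2$. If $\|H_0\|_F\le B$, integrating twice gives $e^{u_t}\le CS^{B^2/\lambda^2}$. The exponent does not depend on the dimension.

If such an eigenvalue occurs with probability bounded below, the Gaussian measure of $\{\|H\|\ge cS\}$ is therefore at least a fixed power of $1/S$. This is impossible when all moments of $\|H\|$ are bounded. Appendix B gives the complete proof, in which the same compression estimate also controls the error caused by fluctuations of $K$.

## 4 Relation to optimization

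Let $F=(f_1,\dots,f_n)$ be the outputs at a fixed number of training and test inputs. Let $J$ be the $n\times p$ Jacobian of $F$, let $\mathbf K=JJ^\top$ be the NTK matrix, and put $\bar{\mathbf K}=\mathbb E\mathbf K$. Throughout this section we assume only that *each $f_i$ is regular and $\operatorname{Var}\mathbf K_{ii}\to0$.*

The training trajectory depends on the initialization, so neither (b) nor Theorem 3.2 applies to it directly. Call a random weight vector $w'$ *typical* if, for every sequence of Borel sets $A_m$,
$$\mathbb P(w_0\in A_m)\to0\quad\Longrightarrow\quad\mathbb P(w'\in A_m)\to0 .$$

**Theorem 4.1 (Gradient flow).** *Let $\ell:\mathbb R^n\to[0,\infty)$ be smooth, and let $w_t$ be the gradient flow of $\mathcal L=\ell(F)$. Then $w_t$ is typical for each fixed $t$. For each fixed $T$,*
$$\sup_{t\le T}\Big(\|J(w_t)-J(w_0)\|+\|\mathbf K(w_t)-\bar{\mathbf K}\|\Big)\to0\quad\text{in probability.}$$

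For the square loss with fixed labels $y$, a step of GD or SGD has the form
$$w_{j+1}=w_j-J(w_j)^\top D_j\,(F(w_j)-y).$$
Here $D_j$ is a fixed nonnegative diagonal matrix that records the step size and the mini-batch.

**Theorem 4.2 (GD and SGD).** *Suppose $\|D_j\|\,\|\bar{\mathbf K}\|\le1-c$ for all $j$ and $m$, where $c>0$. For each fixed $j$, the iterate $w_j$ is typical, and in probability*
$$\|J(w_j)-J(w_0)\|\to0,\qquad F(w_{j+1})-F(w_j)+\bar{\mathbf K}D_j(F(w_j)-y)\to0 .$$

Both theorems are proved in Appendix E.

**The PL$^*$ condition.** Take $\mathcal L=\frac12\|F-y\|^2$, and suppose $\lambda_{\min}(\bar{\mathbf K})\ge\mu>0$. By Theorem 4.1, with probability tending to one, the PL$^*$ inequality $\|\nabla\mathcal L\|^2\ge\mu\mathcal L$ of [21] holds along the flow up to time $T$. Hence $\mathcal L(w_T)\le e^{-\mu T}\mathcal L(w_0)$. The loss is nonincreasing and $T$ is arbitrary, so the final loss $\lim_{t\to\infty}\mathcal L(w_t)$ tends to zero in probability.

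## 5 Discussion and future directions

A small Hessian has served as a sufficient condition for kernel behavior. For regular models we have shown that it is also necessary, and that it can be detected from the variance of the kernel at initialization. Width, connectivity and weight sharing matter only through their effect on this variance.

Our results concern smooth gates, bounded depth, a fixed number of inputs and bounded training time. They do not cover ReLU. Condition (c) asks that the gradient stay constant during training, and we do not know whether constancy of its norm alone is enough. That question amounts to a dimension-free Liouville theorem for the equation $\langle\nabla f,H\nabla f\rangle=0$.

# Appendix

**Gaussian calculus.** For a vector field $X$ and a function $G$, put
$$\delta X=\langle w,X\rangle-\operatorname{div}X,\qquad NG=\delta\nabla G,\qquad P_sG(w)=\mathbb E_g\,G\big(e^{-s}w+\sqrt{1-e^{-2s}}\,g\big).$$
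The operators $N$ and $P_s$ act entrywise on tensors. They satisfy $\nabla P_s=e^{-s}P_s\nabla$ and $\nabla N=(N+1)\nabla$. If $G=\sum_jG_j$ is the Hermite expansion, then [22]
$$NG=\sum_jjG_j,\qquad P_sG=\sum_je^{-sj}G_j,\qquad\mathbb E\|\nabla^kG\|_F^2=\sum_{j\ge k}\frac{j!}{(j-k)!}\,\mathbb E\|G_j\|_F^2 .$$
We use the following facts. Their constants do not depend on the dimension.

**(G1)** $\operatorname{Var}G\le\mathbb E\|\nabla G\|_F^2$.

**(G2)** If $G$ is regular, then $NG$, $N^2G$ and each of their derivatives are bounded in $L^2$. Moreover,
$$\mathbb E\big(\|\nabla G\|_F^2+\|\nabla^2G\|_F^2+\|NG\|_F^2\big)\le C(\operatorname{Var}G)^{1/2}.$$
Both claims follow from the expansion above. For the second, apply Cauchy–Schwarz to $\sum_{j\ge1}j^2\,\mathbb E\|G_j\|_F^2$.

**(G3)** $\mathbb E|G(w+h)|\le e^{\|h\|^2/2}(\mathbb EG^2)^{1/2}$, by Cauchy–Schwarz against the density of the shifted Gaussian.

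**(G4)** (Stein's maximal inequality [23].) $\mathbb E\sup_{s>0}|P_sG|^2\le C\,\mathbb EG^2$.

**(G5)** (Chatterjee [12].) A scalar $C^2$ function $G$ with finite fourth moment and variance $\varsigma^2>0$ is within total variation distance
$$2\sqrt5\,\varsigma^{-2}\,(\mathbb E\|\nabla G\|^4)^{1/4}(\mathbb E\|H_G\|^4)^{1/4}$$
of the Gaussian law with the same mean and variance.

Sums, derivatives and products of regular functions are regular. So are contractions of one regular tensor against another. When all moments of a sequence are bounded, convergence to zero in probability implies convergence in every $L^q$. We use these observations without comment.

## A Examples

### A.1 Proofs of Corollaries 3.4 and 3.5

Given $w$, the variable $\dot f=\langle\nabla f,g\rangle$ is centered Gaussian with variance $K$. Hence
$$\mathbb E\dot f^4-3(\mathbb E\dot f^2)^2=3\operatorname{Var}K. \tag{1}$$
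Let $a_u$ be the output weights and $g_u$ the corresponding entries of $g$. Then
$$\dot f=|\mathcal S|^{-1/2}\sum_{u\in\mathcal S}(g_uf_u+a_u\dot f_u).$$
Given all other entries of $(w,g)$, this is centered Gaussian with variance $V$. The left side of (1) therefore also equals $3\operatorname{Var}V$. So $\operatorname{Var}K=\operatorname{Var}V$, and Corollary 3.4 follows from Theorems 2.4 and 3.1.

A smooth tensor program satisfies Assumption 2.3. Each coordinate of an initial weight vector is a linear vertex of in-degree one, fed by the constant $1$. The vectors $\dot h$ are computed by another smooth tensor program with weights $(w,g)$, and $V$ is one of its averages.

The master theorem for tensor programs [9, 11] states that every average in such a program converges almost surely to a constant. By Theorem 2.4, $V$ has bounded moments. Hence $\operatorname{Var}V\to0$, which proves Corollary 3.5. ∎

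### A.2 Proof of Proposition 3.6

*Odd activations.* Put
$$Y^\ell_s=(h^\ell_s,\dot h^\ell_s),\qquad C^\ell(r)=\mathbb E_t\,Y^\ell_t(Y^\ell_{rt})^\top,\qquad\rho_\ell=\mathbb E_r\|C^\ell(r)\|_F^2 .$$
Expanding the square gives
$$\rho_\ell=\mathbb E_{r,t,t'}\,\langle Y^\ell_t,Y^\ell_{t'}\rangle\langle Y^\ell_{rt},Y^\ell_{rt'}\rangle. \tag{2}$$
Let $1$ be the identity of $\mathcal G$. We show by induction that $\mathbb E\rho_\ell\to0$, and that $C^\ell(1)$ differs from a bounded deterministic sequence by a term tending to zero in probability. Both statements hold for $\ell=0$.

Condition on the layers below $\ell$. The vectors $Z_s=(z^\ell_s,\dot z^\ell_s)$ are then centered and jointly Gaussian, and $\operatorname{Cov}(Z_s,Z_{s'})$ is a fixed linear function of $C^{\ell-1}(s's^{-1})$. The four points $t,t',rt,rt'$ are uniform and pairwise independent. By induction, the cross-covariances of the four corresponding vectors tend to zero in probability. Their marginal covariances are tight.

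We have $Y^\ell_s=\psi(Z_s)$ for the odd function $\psi(z,\dot z)=(\sigma(z),\sigma'(z)\dot z)$. The conditional mean of the product in (2) is a continuous function of an $8\times8$ covariance matrix. It vanishes when the four vectors are independent, since each $\psi(Z_s)$ has mean zero. It therefore tends to zero in probability. Its moments are bounded, so $\mathbb E\rho_\ell\to0$.

The same continuity argument with two points shows that the conditional variances of the entries of $C^\ell(1)$ tend to zero in probability. The conditional mean of $C^\ell(1)$ is a fixed continuous function of $C^{\ell-1}(1)$. This completes the induction. Since $V=\operatorname{tr}C^L(1)$, Corollary 3.4 applies.

*Positive increasing activations.* Let $V_0=\mathbb E_s(h^L_s)^2$ and $\xi=m^{-1/2}\sum_tw^L_t$. Gaussian integration by parts gives
$$\mathbb E[\xi V_0]=2\,\mathbb E\,\mathbb E_{s,t}\big[\sigma(z^{L-1}_t)\,\sigma(z^L_s)\,\sigma'(z^L_s)\big]\ge c>0 .$$
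The lower bound holds because the integrand is positive and continuous, and the pre-activations are uniformly tight. Hence $\operatorname{Var}V_0\ge c^2$. The fourth cumulant of $f$ equals $3\operatorname{Var}V_0$, so condition (d) fails. ∎

### A.3 Necessity of the hypotheses

*Finitely many moment bounds do not suffice.* Fix $p\ge2$ and let $f_m=(\|w\|^2+m^{-2})^{1/2}$. For $k\ge1$ we have $\|\nabla^kf_m\|_F\le C_{k,p}\|w\|^{1-k}$. The bounds of Definition 2.1 thus hold whenever $(k-1)q<p$, and any finite list of them holds for large $p$. Here $K\to1$ boundedly, while $\|H\|\to1/\|w\|$.

*One initialization does not suffice in (d).* The regular function $w_1\cos w_3+w_2\sin w_3$ has law $\mathcal N(0,1)$ and is not linear.

*The exceptional set is needed.* Let $p=m$, and let $Z$ be a maximal $1$-separated subset of $\mathbb R^m$. The union $U$ of the balls of radius $1/10$ around $Z$ has upper density at most $5^{-m}$. By averaging over translations of $Z$, we may assume $\mathbb P(U)\le4^{-m}$.

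Take a smooth $\chi$ that vanishes on $[1,\infty)$ and has $\chi'(0)\ne0$. Put
$$f(w)=w_1+\sum_{z\in Z}\chi(100\|w-z\|^2).$$
Each derivative of the sum is supported in $U$ and has Frobenius norm at most polynomial in $m$. So $f$ is regular and satisfies (a). Yet every ball of radius $2$ contains a whole bump.

## B Proof of Theorem 3.1

**Lemma B.1 (Transport).** *Let $X$ be a smooth vector field, and let $\dot w_t=X(w_t)$ have maximal existence time $\zeta$. Put $u_t=\int_0^t\delta X(w_s)\,ds$. For every measurable $G\ge0$,*
$$\mathbb E\big[\mathbf 1_{t<\zeta}\,e^{-u_t}G(w_t)\big]\le\mathbb EG. \tag{3}$$
*Consequently, let $\tau\le\min(T,\zeta)$ be a measurable function of $w_0$ with $u_t\le U$ for $t<\tau$, where $T,U$ are constants. Then*
$$\mathbb E\int_0^\tau G(w_t)\,dt\le Te^U\,\mathbb EG. \tag{4}$$

*Proof.* The map $w_0\mapsto w_t$ is a diffeomorphism from the open set $\{\zeta>t\}$ onto its image. Its Jacobian determinant is $\exp\int_0^t\operatorname{div}X(w_s)\,ds$. The ratio of the Gaussian densities at $w_t$ and $w_0$ is $\exp(-\int_0^t\langle w_s,X(w_s)\rangle ds)$. The product of these two factors is $e^{-u_t}$, so a change of variables gives (3). Integrating in $t$ gives (4). ∎

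When we work on an event, we set $\tau=0$ outside it.

### B.1 (a) implies (b)

Differentiating $K=\|\nabla f\|^2$ and $Nf$ gives
$$\tfrac12\nabla^2K=H^2+\nabla^3f[\nabla f],\qquad\langle\nabla f,\nabla Nf\rangle=K+\|H\|_F^2+\tfrac12NK .$$
Take $X=-\nabla f$, so that $\delta X=-Nf$. Along its flow these identities read
$$\dot H=H^2-\tfrac12\nabla^2K,\qquad\ddot u=K+\|H\|_F^2+\tfrac12NK, \tag{5}$$
with $u_0=0$ and $\dot u_0=-Nf(w_0)$. Define the error
$$\mathcal E=|K-\mathbb EK|+\tfrac12\|\nabla^2K\|_F+\tfrac12|NK| .$$
Since $K$ is regular, (G2) gives
$$\mathbb E\mathcal E\le C(\operatorname{Var}K)^{1/4}\to0. \tag{6}$$

By (G3), it suffices to prove that $\|H(w_0)\|\to0$ in probability. Suppose this fails. Pass to a subsequence and, if necessary, replace $f$ by $-f$. There are then constants $\lambda,\alpha,B>0$ such that $\mathbb EK\le B$ and the event
$$\Omega=\big\{\lambda_1:=\lambda_{\max}(H(w_0))\ge\lambda,\quad\|H(w_0)\|_F\le B,\quad|Nf(w_0)|\le B\big\}$$
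has probability at least $\alpha$.

Fix $S>\max(2,4/\lambda)$. Set $T=1/\lambda$ and $\beta=\frac12e^{-(2BS+1)T}$. On $\Omega$ define
$$t_1=\frac{1-1/S}{\lambda_1}<T,\qquad\tau=\sup\Big\{t<\min(t_1,\zeta):\int_0^t\mathcal E(w_s)\,ds<\beta\Big\}.$$
We have $\int_0^\tau\|\dot w_t\|^2dt=\int_0^\tau K(w_t)\,dt\le BT+\beta$. The trajectory therefore stays bounded up to time $\tau$, and $\tau<\zeta$. So either $\tau=t_1$ or $\int_0^\tau\mathcal E=\beta$.

*Step 1: the Hessian follows the Riccati equation.* Put $H_0=H(w_0)$ and $\bar H_t=H_0(I-tH_0)^{-1}$. On $[0,t_1]$ this matrix solves $\frac d{dt}\bar H=\bar H^2$ and satisfies
$$\|\bar H_t\|_F\le\frac B{1-t\lambda_1}\le BS .$$
Let $\Delta_t=\|H(w_t)-\bar H_t\|_F$. As long as $t\le\tau$ and $\Delta\le1$, equation (5) gives
$$\Delta_t\le\beta+(2BS+1)\int_0^t\Delta_s\,ds .$$
Gronwall's inequality then yields $\Delta_t\le1/2$. By continuity, $\Delta_t\le1$ on all of $[0,\tau]$.

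*Step 2: the compression is polynomial in $S$.* For $t\le\tau$, Step 1 and (5) give
$$\ddot u_t\le B+2+\frac{2B^2}{(1-t\lambda_1)^2}+\mathcal E(w_t).$$
Integrating twice,
$$u_t\le C_0+k\log S,\qquad k=\frac{2B^2}{\lambda^2},\qquad C_0=(B+1)T+\frac{(B+2)T^2}2 .$$
Neither $k$ nor $C_0$ depends on $S$ or $m$.

*Step 3: most trajectories reach $t_1$.* Apply (4) with $G=\mathcal E$, and use (6):
$$\beta\,\mathbb P(\Omega,\ \tau<t_1)\le Te^{C_0}S^k\,\mathbb E\mathcal E\to0 .$$
Thus $\mathbb P(\Omega,\ \tau=t_1)\ge\alpha/2$ for all large $m$.

*Step 4: a heavy tail.* On this event consider the interval $[t_1-1/(S\lambda_1),\,t_1]$. Its length is at least $1/(SB)$, and on it $1-t\lambda_1\le2/S$. By Step 1,
$$\|H(w_t)\|\ge\lambda S/2-1\ge\lambda S/4$$
throughout the interval. Apply (4) with $G=\|H\|^q$ and $q=k+2$:
$$\frac\alpha2\cdot\frac1{SB}\Big(\frac{\lambda S}4\Big)^q\le Te^{C_0}S^k\,\sup_m\mathbb E\|H\|^q .$$
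This inequality no longer involves $m$, and it holds for all large $S$. The left side has order $S^{k+1}$ and the right side has order $S^k$, a contradiction. ∎

### B.2 (b) implies (c), and (c) implies (a)

The proof of Theorem 4.1 in Appendix E uses only regularity and (b). It gives (c) for every $y$ and $T$.

Conversely, assume (c) for one pair $y,T$. The vector field is $X=-(f-y)\nabla f$, and $\delta X=K-(f-y)Nf$ is bounded in $L^1$. The fields
$$A=HX=-\tfrac12(f-y)\nabla K,\qquad W=(\nabla A)X$$
are regular. Taylor's formula gives
$$\nabla f(w_t)-\nabla f(w_0)=tA(w_0)+\int_0^t(t-s)W(w_s)\,ds .$$
Let $\tau$ be the first time at which $\int_0^t|\delta X(w_s)|ds=1$. Two applications of (4), with $U=1$, give
$$\mathbb P(\tau\le t)\le Ct,\qquad\mathbb E\int_0^{t\wedge\tau}\|W(w_s)\|\,ds\le Ct .$$
For $t\le T$ and $\varepsilon>0$ it follows that
$$\mathbb P(\|A(w_0)\|>2\varepsilon)\le\mathbb P\big(\|\nabla f(w_t)-\nabla f(w_0)\|>t\varepsilon\big)+Ct+Ct/\varepsilon .$$
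Let $m\to\infty$ and then $t\to0$. We obtain $A\to0$ in probability, hence in $L^2$. By (G2), $\nabla A\to0$ in $L^2$ as well.

It remains to remove the factor $f-y$. We have $-2\nabla A=\nabla K\otimes\nabla f+(f-y)\nabla^2K$. Taking norms and multiplying by $\|\nabla K\|$ gives
$$\|\nabla f\|\,\|\nabla K\|^2\le2\|\nabla A\|_F\|\nabla K\|+2\|A\|\,\|\nabla^2K\|_F\to0$$
in probability. Since $\|\nabla K\|^3\le2\|H\|\,\|\nabla f\|\,\|\nabla K\|^2$, we conclude that $\nabla K\to0$ in probability, and so in $L^2$. Now (G1) gives (a). ∎

### B.3 (b) implies (d), and (d) implies (a)

Write $w^i=\sum_la_{il}g^l$, with independent standard Gaussian vectors $g^l$ and $\sum_la_{il}^2=1$. Regard $G=\sum_ib_if(w^i)$ as a function of $(g^l)_l$. Its gradient is bounded in $L^4$. Its Hessian has norm at most $\sum_i|b_i|\,\|H(w^i)\|$, which tends to zero in $L^4$.

By (G5), $G$ is asymptotically Gaussian along any subsequence on which its variance is bounded below. If the variance tends to zero, its limits are constants. The Cramér–Wold device gives (d).

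Conversely, put $w_\theta=w\cos\theta+g\sin\theta$ and $g_\theta=\partial_\theta w_\theta$. These are independent standard Gaussian vectors, and
$$\partial_\theta^2f(w_\theta)=\big(g_\theta^\top H(w_\theta)g_\theta-\operatorname{tr}H(w_\theta)\big)-Nf(w_\theta).$$
The bracket has second moment $2\mathbb E\|H\|_F^2$, so the right side is bounded in $L^2$. Hence $(f(w_\theta)-f(w))/\theta$ is within $C\theta$ of $\dot f=\langle\nabla f(w),g\rangle$ in $L^2$, uniformly in $m$.

By (d), this quotient is asymptotically Gaussian for each $\theta>0$. Weak limits of Gaussian laws are Gaussian, so $\dot f$ is asymptotically Gaussian too. Its moments are bounded, so its fourth cumulant tends to zero. Identity (1) gives (a). ∎

## C Proof of Theorem 2.4

*Step 1: moments of the vertices.* We bound all partial derivatives simultaneously. Related moment estimates for tensor programs appear in [11].

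For a weight index $c$, let $m_c$ be the smallest in-degree of a linear vertex that uses it. Put $D_c=\sqrt{m_c}\,\partial/\partial w_c$. For a tuple $\gamma=(c_1,\dots,c_k)$, possibly empty, put $D^\gamma=D_{c_1}\cdots D_{c_k}$. We claim that for all $k$ and $q$,
$$\sup_{v}\ \sup_{|\gamma|=k}\ \mathbb E|D^\gamma f_v|^q\le C(k,q,L,\kappa,\Phi). \tag{7}$$

We use induction on the depth of $v$. For inputs the claim is clear. For pooling vertices it follows from Minkowski's inequality, and for gates from the chain rule and Hölder's inequality.

Let $v$ be linear. Its weight indices are distinct, so
$$D^\gamma f_v=Z+\sum_{(i,u):\,c_i=c(u,v)}\sqrt{\frac{m_{c_i}}{m_v}}\;D^{\gamma\setminus i}f_u,\qquad Z=\frac1{\sqrt{m_v}}\sum_uw_{c(u,v)}D^\gamma f_u ,$$
where the sum over $(i,u)$ has at most $k$ terms. Since $m_{c_i}\le m_v$, these terms are bounded by induction.

For even $q$, expand $\mathbb EZ^q$ as $m_v^{-q/2}$ times a sum over tuples $(u_1,\dots,u_q)$. Write $b_j=c(u_j,v)$ and $Y=\prod_jD^\gamma f_{u_j}$. Repeated Gaussian integration by parts gives
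$$\mathbb E[w_{b_1}\cdots w_{b_q}Y]=\sum_M\ \prod_{\{i,j\}\in M}\mathbf 1_{u_i=u_j}\ \ \mathbb E\Big[\Big(\prod_{j\text{ unmatched}}\partial_{b_j}\Big)Y\Big],$$
where $M$ runs over the partial matchings of $\{1,\dots,q\}$.

If $M$ has $r$ pairs, at most $m_v^{q-r}$ tuples contribute. We have $m_{b_j}\ge m_v/\kappa$. By the Leibniz rule, Hölder's inequality and induction, each tuple therefore contributes at most $Cm_v^{-(q-2r)/2}$. The total contribution of $M$ to $\mathbb EZ^q$ is at most
$$C\,m_v^{-q/2}\,m_v^{q-r}\,m_v^{-(q-2r)/2}=C .$$
This proves (7). In particular, all vertices have bounded moments.

*Step 2: Frobenius norms.* The functions $\dot f_v=\langle\nabla f_v(w),g\rangle$ are vertices of an enlarged network with weights $(w,g)$. For a linear vertex,
$$\dot f_v=\frac1{\sqrt{m_v}}\sum_ug_{c(u,v)}f_u+\frac1{\sqrt{m_v}}\sum_uw_{c(u,v)}\dot f_u ,$$
which is the sum of two linear vertices of in-degree $m_v$. A gate $\phi$ gives the gate $\sum_i\partial_i\phi\cdot\dot f_{u_i}$. A pooling vertex gives a pooling vertex, and an input gives zero. The enlarged network satisfies Assumption 2.3 with depth at most $2L$, the same $\kappa$, and a finite gate set determined by $\Phi$.

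For $q\ge2$, Jensen's inequality gives
$$\|\nabla^{k+1}f_v(w)\|_F^q=\big(\mathbb E_g\|\nabla_w^k\dot f_v\|_F^2\big)^{q/2}\le\mathbb E_g\|\nabla^k_{(w,g)}\dot f_v\|_F^q .$$
The theorem follows by induction on $k$, carried out for all $L,\kappa,\Phi$ at once. Step 1 is the case $k=0$. ∎

## D Proofs of Theorems 3.2 and 3.3

### D.1 Linearity on balls

We adapt the semigroup approach to Lusin approximation in [19]. Define
$$H^*=\sup_{s>0}\big(P_s\|H\|^2\big)^{1/2},\qquad Q^2=\|\nabla f\|^2+\sum_{G\in\{f,\nabla f\}}\int_0^\infty\|P_sNG\|^2ds .$$
By Theorem 3.1 and (G4), $H^*\to0$ in probability. The integral for $G$ has mean $\frac12\mathbb E\|\nabla G\|_F^2$, so $Q$ is bounded in $L^2$. Choose $\theta=\theta_m\to0$ so slowly that
$$\Omega_m=\big\{Q\le\theta^{-1/4},\quad e^{1/(4\theta)}H^*\le\theta^{1/4}\big\}$$
has probability tending to one.

After removing a null set, $G-P_sG=\int_0^sP_tNG\,dt$ holds on $\Omega_m$ for all $s$ and both choices of $G$. By Cauchy–Schwarz, $\|G-P_sG\|\le\sqrt s\,Q$ there.

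Let $w,w+h\in\Omega_m$, and put $r=\|h\|>0$ and $s=\theta r^2$. At both points,
$$|f-P_sf|\le\theta^{1/4}r,\qquad\|\nabla f-P_s\nabla f\|\le\theta^{1/4}r. \tag{8}$$
For $t\in[0,1]$, replacing $w$ by $w+th$ in the definition of $P_s$ shifts $g$ by a vector of squared norm at most $r^2/(e^{2s}-1)\le1/(2\theta)$. So (G3) gives
$$\|P_sH(w+th)\|\le e^{1/(4\theta)}H^*(w)\le\theta^{1/4}.$$
Integrating along the segment and using (8) at $w$,
$$\|P_s\nabla f(w+th)-\nabla f(w)\|\le2\theta^{1/4}r. \tag{9}$$
Taking $t=1$ and using (8) at $w+h$ gives $\|\nabla f(w+h)-\nabla f(w)\|\le3\theta^{1/4}r$.

Finally,
$$P_sf(w+h)-P_sf(w)=e^{-s}\int_0^1\langle P_s\nabla f(w+th),h\rangle\,dt .$$
Together with (8), (9) and $1-e^{-s}\le\theta r^2$, this gives
$$|f(w+h)-f(w)-\langle\nabla f(w),h\rangle|\le2\theta^{1/4}r+2\theta^{1/4}r^2+\theta^{3/4}r^3 .$$
For $r\le R$ both bounds are $o(1)\,r$. ∎

### D.2 The optimal rate

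Let $\|H\|_F\le B$ everywhere, and use the flow and the error $\mathcal E$ of Appendix B.1. The flow exists for all time because $\nabla f$ is Lipschitz. By (5), the locally Lipschitz function $a_t=\lambda_{\max}(H(w_t))$ satisfies $\dot a\ge a^2-\mathcal E$ almost everywhere.

Fix $\lambda\in(0,1]$, and work on the event that $a_0\ge\lambda$ and $|Nf(w_0)|\le1/\lambda$. Let $\tau$ be the first time at which $\int_0^t\mathcal E=\lambda/2$. Before $\tau$ we have
$$a_t\ge b_t:=\lambda/2+\int_0^ta_s^2\,ds,$$
and hence $\dot b\ge b^2$. This would force blow-up by time $2/\lambda$. Since $a_t\le B$, we must have $\tau<2/\lambda$.

By (5), $u_t\le C_1/\lambda^2$ on $[0,\tau]$. So (4) bounds the probability of the event by $4\lambda^{-2}e^{C_1/\lambda^2}\mathbb E\mathcal E$. Apply the same argument to $-f$, and use (6) and Chebyshev's inequality for $Nf$:
$$\mathbb E\|H\|\le\lambda+CB\big(\lambda^2+\lambda^{-2}e^{C_1/\lambda^2}\nu^{1/4}\big).$$
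The choice $\lambda^2=8C_1/\log(1/\nu)$ proves the upper bound.

For the example, take $p=m$ and $f=\sqrt m\,\varphi(\|w\|^2/m)$, where $\varphi$ is smooth on $\mathbb R$ and $\varphi(s)=\sqrt s-1$ for $s\ge1/4$. Write $s=\|w\|^2/m$. Then $|f|\le C\sqrt m\,|s-1|$, which has bounded moments.

For $k\ge1$, the tensor $\nabla^kf$ is a sum of boundedly many terms. Up to constants and permutations of indices, they have the form
$$m^{1/2-j}\,\varphi^{(j)}(s)\;w^{\otimes(2j-k)}\otimes I^{\otimes(k-j)},\qquad k/2\le j\le k .$$
Such a term has Frobenius norm $m^{(1-j)/2}|\varphi^{(j)}(s)|\,s^{j-k/2}$, which is bounded uniformly in $m$ and $w$. So $f$ satisfies the hypotheses.

On $\{s\ge1/4\}$ we have $K=1$ and $\|H\|=1/\|w\|$. The complement has probability at most $e^{-cm}$. Therefore $\nu\le Ce^{-cm}$, and
$$\mathbb E\|H\|\ge c/\sqrt m\ge c'/\sqrt{\log(1/\nu)} .$$
∎

## E Proofs for Section 4

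By Appendix B.1, each $f_i$ satisfies (b). By (G1),
$$\operatorname{Var}\mathbf K_{ij}\le\mathbb E\|H_{f_i}\nabla f_j+H_{f_j}\nabla f_i\|^2\to0. \tag{10}$$

### E.1 Proof of Theorem 4.1

We first show that $Nf_i$ also has a vanishing Hessian. Write $H=H_{f_i}$, so that $H_{Nf_i}=(N+2)H$. The Hermite expansion and (G2) give $\mathbb E\|P_sH-H+sNH\|_F\le Cs^2$. Since $\mathbb E\|P_sH\|\le\mathbb E\|H\|$, we get
$$\mathbb E\|NH\|\le\frac2s\,\mathbb E\|H\|+Cs .$$
Let $m\to\infty$ and then $s\to0$. With $\mathcal C=\{f_i,Nf_i:i\le n\}$ and $\mathcal R=\sum_{G\in\mathcal C}\|H_G\|$, we conclude that $\mathbb E\mathcal R\to0$.

The training field and its Gaussian divergence are
$$X=-\sum_i\partial_i\ell(F)\nabla f_i,\qquad\delta X=-\sum_i\partial_i\ell(F)\,Nf_i+\sum_{i,j}\partial_{ij}\ell(F)\,\mathbf K_{ij}. \tag{11}$$
Since $\ell\ge0$, we have $\int_0^T\|\dot w_t\|^2dt\le\mathcal L(w_0)$. So the flow exists for all time, and its length up to time $T$ is at most $\sqrt{T\mathcal L(w_0)}$.

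Let $\Omega$ be the event that $|G(w_0)|\le B$ and $\|\nabla G(w_0)\|\le B$ for all $G\in\mathcal C$. Its probability is at least $1-C/B^2$. Fix $\beta\in(0,1]$. On $\Omega$, let $\tau$ be the minimum of $T$ and the first time at which
$$\int_0^t\mathcal R(w_s)\|\dot w_s\|\,ds=\beta .$$
Up to time $\tau$, each $\nabla G$ moves by at most $\beta$. By the length bound, each $G$ stays bounded. Hence (11) gives $\|X\|\le M$ and $|\delta X|\le M$ on this interval, where $M$ depends only on $B,T,\ell,n$. By (4),
$$\beta\,\mathbb P(\Omega,\ \tau<T)\le MTe^{MT}\,\mathbb E\mathcal R\to0 .$$
Since $B$ and $\beta$ are arbitrary, $\sup_{t\le T}\|J(w_t)-J(w_0)\|\to0$ in probability. The claim about $\mathbf K$ follows from (10).

Finally, for $t\le T$, inequality (3) gives
$$\mathbb P(w_t\in A_m,\ \Omega,\ \tau=T)\le e^{MT}\,\mathbb P(w_0\in A_m).$$
Letting $m\to\infty$ and then $B\to\infty$ shows that $w_t$ is typical. ∎

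### E.2 Proof of Theorem 4.2

Consider one step, $\Psi(w)=w+X(w)$ with $X=-J^\top D(F-y)$. We first show that $\Psi(w_0)$ is typical.

Let $\Omega_m$ be the intersection of the sets given by Theorem 3.2 for $f_1,\dots,f_n$. By (b) and (10), we may shrink it so that $\|H_{f_i}\|$ and $\|\mathbf K-\bar{\mathbf K}\|$ tend to zero uniformly on it, while its probability still tends to one. Let $\Omega'\subset\Omega_m$ be the subset on which $|f_i|$, $|Nf_i|$ and $\|H_{f_i}\|_F$ are at most $B$ for all $i$.

On $\Omega'$, the quantities $\|X\|$, $|\delta X|$ and $\|\nabla X\|_F$ are bounded by a constant $M$. For large $m$, the symmetric matrix
$$\nabla X=-J^\top DJ-\sum_iD_{ii}(f_i-y_i)H_{f_i}$$
has spectral norm at most $1-c/2$ there.

The map $\Psi$ is injective on $\Omega'$ for large $m$. Indeed, suppose $\Psi(w)=\Psi(w+h)$ with both points in $\Omega'$. Then $\|h\|\le2M$, and Theorem 3.2 gives
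$$\|h\|=\|X(w+h)-X(w)\|\le\|J(w)^\top DJ(w)h\|+o(1)\|h\|\le(1-c/2)\|h\| .$$
Hence $h=0$.

Let $\pi$ be the standard Gaussian density, and let $\lambda_l$ be the eigenvalues of $\nabla X$. Then
$$|\det\nabla\Psi(w)|\,\frac{\pi(\Psi(w))}{\pi(w)}=e^{-\delta X-\|X\|^2/2}\prod_l(1+\lambda_l)e^{-\lambda_l}.$$
We have $\log(1+\lambda)-\lambda\ge-C\lambda^2$ for $|\lambda|\le1-c/2$, and $\sum_l\lambda_l^2\le M^2$. The right side is therefore bounded below on $\Omega'$ by a constant $c_B>0$. A change of variables gives
$$\mathbb P(w_0\in\Omega',\ \Psi(w_0)\in A_m)\le c_B^{-1}\,\mathbb P(w_0\in A_m).$$
Letting $m\to\infty$ and then $B\to\infty$ shows that $\Psi(w_0)$ is typical.

Thus the preimage under one step of a sequence of sets of vanishing measure again has vanishing measure. Applying this $j$ times shows that $w_j$ is typical. In particular, with probability tending to one, all of $w_0,\dots,w_{j+1}$ lie in $\Omega_m$.

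We finish by induction on $j$. If $F(w_j)$ is tight, so is the step length $\|w_{j+1}-w_j\|$. Theorem 3.2 then gives, in probability,
$$\|J(w_{j+1})-J(w_j)\|\to0,\qquad F(w_{j+1})-F(w_j)+\mathbf K(w_j)D_j(F(w_j)-y)\to0 .$$
Since $w_j$ is typical, (10) allows us to replace $\mathbf K(w_j)$ by $\bar{\mathbf K}$. In particular $F(w_{j+1})$ is tight, which completes the induction. ∎
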